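# A short proof of Harris recurrence for variable-at-a-time Metropolis–Hastings samplers

Claude

*Autonomous unpublished manuscript*

**Harris recurrence.** An irreducible sampler can fail when started in a certain null set, and Harris recurrence is the guarantee that no such set exists. Tierney (1994, Corollaries 1 and 2) obtained this guarantee for irreducible Gibbs samplers and for irreducible Metropolis–Hastings samplers that update all variables at once. Theorem 1 of Chan and Geyer (1994) treats samplers that update one variable at a time. It assumes that, whichever variables are held fixed and at whatever possible values, the target density is integrable in the others and the resulting "conditional sampler" is irreducible.

This note proves that theorem from detailed balance, Fubini's theorem and the expansion of a square. No recurrence theory, ergodic theorem or martingale convergence theorem is used. The integrability assumption is kept, but only the full sampler need be irreducible, a weakening that Roberts and Rosenthal (2006) found for random scans. The central limit theorems that Chan and Geyer go on to discuss are not considered here.

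Let the target distribution $\pi$ have density proportional to a Borel function $h:\mathbb R^d\to[0,\infty)$. The state space is $E=\{h>0\}$, and functions on $E$ are set equal to 0 elsewhere. To update variable $i$ at $x\in E$, draw $t$ from a Lebesgue density $q_i(x,t)$, jointly measurable in $(x,t)$, and put $x^*=(x_1,\dots,x_{i-1},t,x_{i+1},\dots,x_d)$. Move to $x^*$ with probability

$$
a_i(x,t)=\min\left(1,\frac{h(x^*)\,q_i(x^*,x_i)}{h(x)\,q_i(x,t)}\right),
$$

understood to be 0 if $x^*\notin E$ or $q_i(x,t)=0$. If $r_i(x)$ is the probability of rejection, the kernel of this update acts on nonnegative functions by

$$
P_if(x)=r_i(x)f(x)+\int f(x^*)\,a_i(x,t)\,q_i(x,t)\,dt. \tag{1}
$$

The sampler of Chan and Geyer has kernel $P=P_1\cdots P_d$. At no extra cost we let $P$ be any mixture of finite products of the $P_i$, with weights that do not depend on the state. This includes random scans and random sequence scans.

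The chain $\{X_n\}$ with kernel $P$ is *$\pi$-irreducible* if $\sum_{n\ge1}P^n(x,A)>0$ whenever $x\in E$ and $\pi(A)>0$. It is *Harris recurrent* if, from every $x\in E$, it visits each such $A$ infinitely often with probability 1.

A *slice* of dimension $k$ is a set $S\subset\mathbb R^d$ obtained by fixing $d-k$ variables and leaving the other $k$ free. Write

$$
m_S(f)=\int_S fh,
$$

the integral being with respect to Lebesgue measure in the free variables. A slice of dimension 0 is a point $x$, which carries unit mass, so that $m_{\{x\}}(f)=f(x)h(x)$. For $f\ge0$ we have

$$
m_S(P_if)=m_S(f)\qquad\text{if variable $i$ is free in $S$.} \tag{2}
$$

This is the usual detailed balance calculation. On a line in direction $i$, the quantity

$$
h(x)q_i(x,t)a_i(x,t)=\min\{h(x)q_i(x,x_i^*),\ h(x^*)q_i(x^*,x_i)\}
$$

is symmetric in $x$ and $x^*$, which gives (2) for that line. Integrating over the other free variables gives (2) for $S$.

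**THEOREM 1.** *If $h$ is integrable on every slice and $P$ is $\pi$-irreducible, then $P$ is Harris recurrent.*

Both hypotheses are among those of Chan and Geyer. The first is their integrability assumption, since $h$ vanishes on any slice that misses $E$. The second is their irreducibility assumption with no variable held fixed. Hence Theorem 1 contains their theorem.

**PROOF.** Fix a Borel set $A\subset E$ with $\pi(A)>0$, and for $x\in E$ let

$$
v(x)=\Pr\nolimits_x(X_j\notin A\text{ for all }j\ge0).
$$

Then $P^nv(x)$ is the probability of avoiding $A$ from time $n$ on, so it suffices to show that $v=0$ everywhere. Since $v=0$ on $A$ and $P^nv\ge v\ge0$,

$$
v(x)^2P^n(x,A)\ \le\ \int[v(y)-v(x)]^2\,P^n(x,dy)\ \le\ P^n(v^2)(x)-v(x)^2. \tag{3}
$$

We shall integrate (3) over slices of decreasing dimension.

Let $N_k$ be the class of nonnegative Borel functions $f$ on $E$ such that $m_S(f)=0$ for every slice $S$ of dimension greater than $k$. We claim that, for every $i$,

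$$
m_S(P_if)\le m_S(f)\qquad\text{if $f\in N_k$ and $\dim S\ge k$.} \tag{4}
$$

If variable $i$ is free in $S$, this follows from (2). If it is fixed, freeing it gives a slice of dimension greater than $k$, on which $f=0$ almost everywhere. By Fubini's theorem the integral in (1) then vanishes for almost every $x\in S\cap E$. Hence $P_if\le f$ almost everywhere on $S$, which proves (4).

The case $\dim S>k$ of (4) shows that each $P_i$ maps $N_k$ into itself. Therefore (4) can be iterated, and it holds with $P_i$ replaced by any product of updates or any mixture of such products. In particular it holds for $P^n$.

Now suppose that $v^2\in N_k$, where $0\le k\le d$, and let $S$ have dimension $k$. Because $h$ is integrable on $S$, $m_S(v^2)$ is finite, and (3) and (4) give

$$
m_S\bigl(v^2P^n(\cdot,A)\bigr)\le m_S\bigl(P^n(v^2)\bigr)-m_S(v^2)\le0,\qquad n\ge1.
$$

Sum over $n$. Since $\sum_nP^n(\cdot,A)>0$ throughout $E$, we get $m_S(v^2)=0$. Thus $v^2\in N_k$ implies $v^2\in N_{k-1}$.

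There are no slices of dimension greater than $d$, so $v^2\in N_d$. By induction $v^2\in N_{-1}$, and taking $S=\{x\}$ gives $v(x)=0$ for every $x\in E$. ∎

**Earlier proofs.** The proofs of Chan and Geyer and of Roberts and Rosenthal both show that every variable eventually moves. They then use an absolute continuity argument and general recurrence theory to finish.

Chan and Geyer start from the decomposition of the state space into a maximal Harris set and a transient null set [Meyn and Tweedie (1993), Theorem 9.1.5]. They write the probability of staying in a slice forever as the expectation of an infinite product along the conditional sampler, and show that it vanishes by Birkhoff's ergodic theorem.

Roberts and Rosenthal (2006, Corollary 19) recover the theorem for random scans. They combine a criterion drawn from general convergence theory (their Theorem 6), an absolute continuity lemma (Lemma 10) and an induction showing that conditional samplers of increasing dimension are "piecewise Harris" (Theorem 16 and Corollary 17). Their Corollary 18 and Proposition 15 give the random scan case of Theorem 1 above, for an open state space and under positivity conditions on the proposals.

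Among later simplifications, Asmussen and Glynn (2011) give a short proof from the ergodic theorem for irreducible chains with a transition density, which the present samplers generally lack. Forré (2026, Remark 104) notes that his convergence criterion can be applied to these samplers by bounding the singular part of the law of $X_n$ by the probability that some variable has not yet moved. That probability must still be shown to tend to 0.

Several ingredients of the present proof are borrowed. Slices and Fubini's theorem come from Chan and Geyer, and both they and Roberts and Rosenthal use induction on dimension. The step from lines to points resembles Tierney's harmonic function argument for full-dimensional updates. The second inequality in (3) is the standard second moment inequality for a nonnegative submartingale. It is also a familiar device that a bounded stationary martingale cannot move; see, for example, Scheutzow and Schindler (2020, Lemma 3.2).

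What is added here is inequality (4), together with the downward direction of the induction. Once a function vanishes almost everywhere on all slices of higher dimension, $m_S$ acts on it as a subinvariant measure for the *full* sampler. No conditional chain has to be constructed, and no exit probability has to be estimated. The almost everywhere recurrence that the two earlier proofs take from general theory is simply the first step, $k=d$, of the same induction.

**Examples.** Two examples of Roberts and Rosenthal (2006) show the roles of the hypotheses. Their Example 14 uses the annulus $16<x_1^2+x_2^2<25$ and proposals uniform within distance 1 of the current value. The full sampler is irreducible, but the conditional sampler on the line $x_2=0$ is not. If $h$ is the indicator of the annulus, it is integrable on every slice, and Theorem 1 applies.

Their Example 9 uses a random scan with unit normal random walk proposals and

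$$
h(x_1,x_2)=\exp\bigl(x_1-|x_2|e^{2x_1}\bigr),\qquad x_1>1.
$$

This sampler is irreducible, yet when started on the line $x_2=0$ it remains there forever with positive probability. On that line $h=e^{x_1}$ is not integrable. Hence the integrability hypothesis cannot simply be deleted from Theorem 1.

**Conclusion.** To establish Harris recurrence of a variable-at-a-time Metropolis–Hastings sampler, it is enough to check that the sampler is $\pi$-irreducible and that $h$ is integrable on every slice. Lebesgue measure entered the proof only through Fubini's theorem. The same statement and proof therefore hold when each variable ranges over its own $\sigma$-finite measure space, with all densities taken with respect to those measures. This covers updates of disjoint blocks and models that mix discrete and continuous variables.
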